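# Inverting the Fourier Sliced-Wasserstein Embedding in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier Sliced-Wasserstein (FSW) embedding of Amir and Dym keeps a single Fourier coefficient from each of $m$ random slices of a measure. It is injective on measures with $N$ atoms in $\mathbb R^d$, but injectivity does not say whether a small network can use the stored information. We prove that it can.

With $m=\mathrm{poly}(N,d,1/\varepsilon)$ coordinates drawn from the original distribution, a polynomial-time algorithm recovers the measure to Wasserstein error $\varepsilon$, even under adversarial inverse-polynomial noise. This holds simultaneously for all $N$-atom measures on the unit ball, with no separation assumption, once they are padded with mass at the origin. Without padding, it holds whenever some non-negligible pair of atoms has a direction that is not nearly repeated, and randomly perturbed point clouds are recovered exactly.

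Consequently, a frozen padded FSW embedding followed by a ReLU network of *polynomial* size uniformly approximates every efficiently computable Lipschitz function of point clouds, including the Wasserstein distance. Some overhead in dimension is unavoidable: for $m\le cN^2d$, the lower Lipschitz constant is exponentially small in $N$. For large $N$, this range includes the injectivity dimension $2Nd+1$.

## 1 Introduction

Many networks for unordered data consist of a permutation-invariant embedding $E$ followed by a multilayer perceptron (MLP). The usual justification is injectivity: a target function $F$ factors as $(F\circ E^{-1})\circ E$, and the MLP approximates the first factor [16]. Amir and Dym [2] strengthened this argument with the FSW embedding, which is bi-Lipschitz on multisets. For this embedding, $F\circ E^{-1}$ is Lipschitz whenever $F$ is.

This gives no useful bound on the size of the MLP. A general Lipschitz function of $Nd$ variables needs a network of size exponential in $Nd$. Even if $F$ is easy to compute, $F\circ E^{-1}$ may not be, since the embedding could scramble its input. For FSW, each coordinate mixes all $N$ points according to an unknown ordering, and no two coordinates share a slice.

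Yet the experiments in [2] show that a modest network on top of a fixed random FSW embedding learns the Wasserstein distance accurately. This suggests that the embedding also preserves the computational complexity of functions of its input.

**Main goal.** Recover a measure from its FSW embedding, stably and in time polynomial in both $N$ and $d$, without changing the distribution of the embedding parameters.

**Main results.**

1. **Efficient inversion:** With polynomially many coordinates, every $N$-atom measure padded at the origin can be decoded in polynomial time from a noisy embedding. One draw of the parameters works for all inputs (Theorem 4.1, Corollary 4.2).
2. **Inversion without padding:** The same holds for measures with one *exposed* pair of atoms. A point cloud with a small random perturbation is recovered exactly (Theorems 4.1 and 4.3).
3. **Polynomial-size universality:** A Lipschitz multiset function with a circuit of size $S$ is approximated by an MLP of size $\mathrm{poly}(S,N,d,1/\varepsilon)$ applied to the padded embedding (Theorem 4.4).
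4. **Instability at the injectivity dimension:** Stable inversion requires $m=\Omega(N^2d)$, whatever the running time (Theorem 4.5).

Our polynomials have large degree, so the decoder is not intended for practical use. We also do not settle the worst case for inputs that are neither padded nor exposed.

## 2 Problem setting

### 2.1 Theoretical background

**Multisets and distributions.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P_{\le N}(B)$ be the set of probability measures $\mu=\sum_i w_i\delta_{x_i}$ on $B$ with at most $N$ distinct atoms. A multiset is identified with its uniform distribution. We write $\mathcal W_p$ for the $p$-Wasserstein distance. On $B$ we have $\mathcal W_p^p\le 2^{p-1}\mathcal W_1$, and on $n$-point multisets $\mathcal W_\infty\le n\mathcal W_1$. It therefore suffices to control $\mathcal W_1$.

**The embedding.** For $g\in\mathbb R^d$, let $Q_g=Q^\mu_g$ be the quantile function of $\sum_i w_i\delta_{\langle g,x_i\rangle}$. For a function $b$ on $[0,1]$, put $\check b(\xi)=2\int_0^1b(t)\cos(2\pi\xi t)\,dt$. The FSW embedding is
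$$E(\mu;v,\xi)=(1+\xi)\check Q_v(\xi),\qquad E_m(\mu)=\big(E(\mu;v_k,\xi_k)\big)_{k=1}^m .$$
The parameters are independent, with $v_k$ uniform on the unit sphere and $\xi_k\ge0$ of density $(1+\xi)^{-2}$. We measure errors by $\|y\|_m=\|y\|/\sqrt m$.

We use two facts from [2, Appendix B]:
$$\int_0^\infty\check b_1\check b_2\,d\xi=\int_0^1b_1b_2\,dt,\qquad (1+\xi)|\check b(\xi)|\le3\|b\|_\infty\quad\text{for monotone }b. \tag{1}$$
By direct integration, the second also holds for indicators of intervals. In particular, $|E(\mu;v,\xi)|\le3$ on $\mathcal P_{\le N}(B)$.

**Notation.** Below, $g$ and $g'$ are independent standard Gaussian vectors, and $C$ denotes absolute constants. Define
$$D(\mu,\nu)^2=\mathbb E\|Q^\mu_g-Q^\nu_g\|_{L^2}^2 .$$
This is $d$ times the squared sliced Wasserstein distance, and $D\le\mathcal W_2$. Let $\varrho(u,u')$ be the sine of the angle between the lines spanned by $u$ and $u'$. It is a metric on lines. For a unit vector $e$, we use the standard bounds $\Pr(|\langle g,e\rangle|\le t)\le t$ and $\Pr(|\langle v,e\rangle|\le t)\le t\sqrt d$.

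### 2.2 Existing methods

For embeddings that store entire sorted slices, injectivity and distortion are studied in [3, 12], and uniqueness of reconstruction in [15]. For FSW, [2] proves injectivity and bi-Lipschitzness on multisets when $m\ge2Nd+1$. These results give no polynomial-time decoder for independent random slices. Chen and Wang [6] approximate the Wasserstein distance by networks whose size depends on a covering number of the domain, which is exponential in $d$.

The closest algorithmic results come from learning theory. Building on implicit moment estimation [13, 10], polynomial-time algorithms have recently appeared for mixtures of linear regressions [20] and max-affine regression [18]. Positive sums of ReLUs are also now learnable in polynomial time [8, 17].

None of these applies directly to FSW. A random entry of a sorted slice is a sample from a mixture of $N$ regressions. An FSW coordinate, in contrast, is one of up to $N!$ linear forms, selected by the slice itself, and it is generally neither convex nor concave in the slice.

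We do use a positive sum of ReLUs at one step. The required subroutine, Proposition B.2, is a variant of the results of [8, 17], and we claim no novelty for it. We include a proof because we need a list of directions, computed from adversarially perturbed correlations. That proof uses the tensor compression of [13, 10] and the Fourier localization idea of [5]. The scheme of finding candidates and then fitting weights follows [9], and convexity of transport costs in the weights is standard [7].

## 3 Proposed method

The decoder first finds the directions between atoms. It then locates one atom, which confines all the others to known lines. The remaining problem is convex.

**Definition 3.1.** Let $\kappa\in(0,\frac12]$. A measure is *$\kappa$-anchored* if it has mass at least $\kappa$ at the origin. It is *$\kappa$-exposed* if its atoms can be numbered so that $w_1,w_2,\|x_1-x_2\|\ge\kappa$ and
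$$\varrho(x_i-x_j,\,x_1-x_2)\ge\kappa\qquad\text{for all } i<j \text{ with }(i,j)\ne(1,2).$$

Any $N$-point multiset $X$ becomes $\frac1{N+1}$-anchored when the origin is appended. We denote the result by $X^+$. This padding is a special case of a construction in [2]; see Appendix A.1.

**Definition 3.2.** A *query* is a pair $(h,b)$ of efficiently computable functions. Here $h=h(g,g')$ satisfies $\mathbb Eh^2\le1$, and $b=b_g(t)$ is $2t-1$, or $t^2$, or the indicator of an interval that may depend on $g$. The value of the query is
$$\mathbb E\Big[h\int_0^1Q_g(t)\,b_g(t)\,dt\Big].$$
A *$\tau$-oracle* returns values to within $\tau$. Its errors may be adversarial, but it cannot see the algorithm's future coins.

Functions $h$ of polynomially bounded norm are allowed by rescaling. The method has four steps.

**Step 1: Queries.** By (1), each FSW coordinate yields an unbiased estimate of any query. Thus the embedding simulates an oracle.

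**Step 2: Directions.** The classical formula for Gini's mean difference gives
$$\int_0^1Q_g(t)(2t-1)\,dt=\sum_{i<j}w_iw_j\,|\langle g,x_i-x_j\rangle|. \tag{2}$$
Indeed, both sides equal $\mathbb E\max(Y,Y')-\mathbb EY$ for independent samples $Y,Y'$ from the slice. The right side has at most $N^2$ terms, with nonnegative coefficients. From it we recover an unlabelled list of the directions of the differences $x_i-x_j$.

**Step 3: One atom.** An anchored measure has a known atom. For an exposed pair, we look at slices in which its two atoms swap order. The kink of $\int Q_g(t)t^2\,dt$ at the swap is proportional to the rank of the pair. This rank is an affine function of the signs of $g$ along the directions from Step 2, so it can be learned by least squares. Reading the quantile function at this rank locates the line through the pair.

**Step 4: Weights.** We discretize the lines that pass through the located atom in the directions from Step 2. On this candidate set, $D^2$ is convex in the weights. Its subgradients are linear in the unknown quantile functions, so they can be estimated by queries.

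## 4 Theoretical results

We begin with the inversion theorem.

**Theorem 4.1** (Proof in Appendix B.5). *Let $N,d\ge1$ and $\varepsilon,\kappa,\delta\in(0,\frac12]$. There are $P=(Nd/\varepsilon\kappa)^{O(1)}$ and a randomized decoder running in time $\mathrm{poly}(P,m)$ with the following property. If $m\ge P\log(1/\delta)$, then with probability at least $1-\delta$ over the embedding parameters, simultaneously for*

- *every $\mu\in\mathcal P_{\le N}(B)$ that is $\kappa$-anchored or $\kappa$-exposed, and*
- *every $y$ with $\|y-E_m(\mu)\|_m\le1/P$,*

*the decoder, given $y$ and the parameters, returns with probability at least $0.9$ a finitely supported probability measure $\hat\mu$ on $B$ with $\mathcal W_1(\hat\mu,\mu)\le\varepsilon$. If $\mu$ is a multiset of known size $n\le N$, the output can be taken to be a multiset of size $n$.*

In the anchored case, atoms may be arbitrarily close or affinely dependent, and the other weights may be arbitrarily small.

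**Corollary 4.2.** *With $P=(Nd/\varepsilon)^{O(1)}$ and the same guarantees, every $N$-point multiset $X\subset B$ is recovered from a noisy $E_m(X^+)$ to within $\varepsilon$ in $\mathcal W_\infty$.*

*Proof.* Recover $X^+$ to within $\varepsilon/3$ in $\mathcal W_\infty$, and delete an output point of smallest norm. This point is within $2\varepsilon/3$ of the point matched to the appended origin, so the latter can take over its partner. ∎

Small random perturbations make padding unnecessary and allow exact recovery.

**Theorem 4.3** (Proof in Appendix B.5). *Let $N,d\ge2$ and $\sigma\in(0,\frac12]$. Take any $N$ points in $\frac12B$ and add independent uniform vectors from $\sigma B$ to obtain $X$. If $m\ge(Nd/\sigma)^C$, a polynomial-time algorithm recovers $X$ exactly from $E_m(X)$, with probability at least $0.8$ over the perturbation, the parameters and its coins.*

Next, inversion turns universality into a polynomial size bound.

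**Theorem 4.4** (Proof in Appendix B.6). *Let $m$ be as in Corollary 4.2. With probability at least $1-\delta$ over the parameters, the following holds for every real function $F$ on $N$-point multisets in $B$ that is $1$-Lipschitz for $\mathcal W_\infty$.*

*Suppose a Boolean circuit of size $S$ evaluates $F$ to within $\varepsilon$ on inputs whose coordinates have $\lceil\log_2(d/\varepsilon)\rceil$ fractional bits. Then there is a ReLU network $\Phi$ of size $\mathrm{poly}(S,P,m)$ with*
$$|\Phi(E_m(X^+))-F(X)|\le5\varepsilon\qquad\text{for all }X.$$
*The same holds, with error $9\varepsilon$, for functions of two multisets that are $1$-Lipschitz in each argument.*

In particular, since optimal assignment is solvable in polynomial time, a network of size $\mathrm{poly}(N,d,1/\varepsilon)$ approximates $\mathcal W_1(X,Y)$ from the embeddings of $X^+$ and $Y^+$, uniformly over all pairs.

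Finally, stable inversion fails at the dimension that suffices for injectivity.

**Theorem 4.5** (Proof in Appendix B.7). *Let $N\ge4$ and $1\le m\le N^2d/2000$. With probability at least $1-e^{-Nd/7}$, there are $N$-point multisets $X,X'\subset B$, both containing the origin, with*
$$\mathcal W_1(X,X')\ge\frac1{4mN^2\sqrt d},\qquad \|E_m(X)-E_m(X')\|_m\le8N^2\,2^{-N}\,\mathcal W_1(X,X').$$

Thus, for large $N$, the positive lower Lipschitz constant established in [2] at $m=2Nd+1$ is exponentially small. The cause is that too few of the sampled frequencies are of order $N$.

## 5 Conclusion

With polynomially many coordinates and one padding point, the FSW embedding can be inverted efficiently. It therefore increases the complexity of approximating a Lipschitz multiset function by at most a polynomial. Two questions remain open: whether padding can be removed for all inputs, and how close efficient decoding can come to the necessary dimension $\Omega(N^2d)$.

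## A Further details on the decoder

### A.1 Measures with arbitrary total mass

In [2, Appendix A.1], a measure $\nu$ whose mass is below a chosen threshold $\rho$ is encoded by its total mass together with the embedding of
$$\nu_\rho=(1-\nu(B)/\rho)\,\delta_0+\nu/\rho.$$
If the threshold is large enough that $\nu(B)\le(1-\kappa)\rho$, then $\nu_\rho$ is $\kappa$-anchored. Theorem 4.1 then recovers $\int\phi\,d\nu$ to within $\rho\varepsilon$ for all $1$-Lipschitz $\phi$ at once. For an $N$-point multiset and $\rho=N+1$, the padded measure is $X^+$.

### A.2 Model of computation

We count operations on real numbers, including elementary functions, Gaussian sampling and symmetric eigendecomposition. Exact recovery in Theorem 4.3 refers to this model.

The decoder of Theorem 4.1 can also be run with polynomially many bits, as Theorem 4.4 requires. Query values are needed only to inverse-polynomial accuracy. The tests are discontinuous only on polynomially many hyperplanes, so rounding changes their expectations negligibly.

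For eigenvectors, it suffices to diagonalize a nearby matrix. In the compression step below, this error is absorbed into $\tau'$. In Lemma B.3, the successful event has $Z_L\ge1$, hence $\operatorname{tr}S_n\ge\prod_{l>n}\|g_l\|^{-2}$. Polynomially many bits therefore preserve the constant $1/8$ up to a negligible loss, for which (5) leaves room.

## B Proofs

### B.1 Simulating the oracle

**Lemma B.1.** *Consider a randomized algorithm that makes at most $q$ queries, and let $\tau\in(0,\frac12]$. There are $P=\mathrm{poly}(N,d,q,1/\tau)$ and an efficient randomized rule for answering queries from $y$ with the following property. If $m\ge P\log(1/\delta)$, then with probability at least $1-\delta$ over the parameters, the following event has probability at least $0.99$ over all coins: for every $\mu\in\mathcal P_{\le N}(B)$ and every $y$ with $\|y-E_m(\mu)\|_m\le1/P$, all answers are correct to within $\tau$.*

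*Proof.* Multiply each $v_k$ by an independent copy of $\|g\|$ to obtain a Gaussian vector $g_k$, and draw independent Gaussians $g'_k$. For a query, put
$$a(g,g',\xi)=\|g\|\,h(g,g')\,(1+\xi)\,\check b_g(\xi).$$
By (1), the value of the query is $\mathbb E[a\,E(\mu;g/\|g\|,\xi)]$. It lies in $[-1,1]$, since $\mathbb E\|Q_g\|_{L^2}^2\le1$.

Let $\bar a$ be $a$ clipped to $[-\Lambda,\Lambda]$ and set to zero when $\xi>\Lambda$. Since $|a|\le3\|g\||h|$, Hölder's inequality gives $\mathbb E|a|^{3/2}\le Cd^{3/4}$. Hence
$$\mathbb E|a-\bar a|\le Cd^{3/4}\Lambda^{-1/2}+3\sqrt d/\Lambda.$$
Choose a polynomial $\Lambda$ that makes this at most $\tau/15$. The rule returns $\frac1m\sum_k\bar a(g_k,g'_k,\xi_k)\,y_k$, clipped to $[-1,1]$ and rounded to a multiple of $\tau/5$. Truncation and rounding each contribute an error of at most $\tau/5$. So does the noise in $y$, if $P\ge5\Lambda/\tau$.

For the sampling error we count transcripts, as in [11]. Fix the algorithm's coins. Since the answers are rounded, at most $q(C/\tau)^q$ different queries can arise.

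For $\xi\le\Lambda$, the map $\mu\mapsto E(\mu;v,\xi)$ is $2(1+\Lambda)$-Lipschitz for $\mathcal W_1$. At a further cost of $\tau/5$, we may therefore restrict $\mu$ to a net of size $(CN\Lambda/\tau)^{CNd}$.

For one query and one net point, Hoeffding's inequality bounds the probability of a sampling error above $\tau/5$ by $2\exp(-m\tau^2/450\Lambda^2)$. For a suitable $P$, the union bound gives total failure probability at most $\delta/100$. Average over the algorithm's coins and apply Markov's inequality in the parameters. ∎

Replacing every incorrect answer by the true value turns this rule into a $\tau$-oracle. Thus a guarantee against all $\tau$-oracles transfers to the embedding, with a loss of $0.01$ in success probability.

### B.2 Finding the directions

**Proposition B.2.** *Let $f(g)=\sum_{j=1}^Ka_j|\langle g,u_j\rangle|$, with unit vectors $u_j$, $a_j\ge0$ and $\sum_j a_j\le1$. Let $\alpha,\eta\in(0,\frac12]$, and call $u_j$ heavy if $a_j\ge\alpha$. Suppose correlations $\mathbb E[hf]$ with $\mathbb Eh^2\le1$ are available to a sufficiently small inverse-polynomial tolerance. Then in time $\mathrm{poly}(K,d,1/\alpha,1/\eta)$ one can find at most $K$ unit vectors such that, with probability at least $0.99$, every heavy $u_j$ is within $\varrho$-distance $\eta$ of one of them.*

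Set $L=\lceil\log_2(16K)\rceil$, so that $C^L$ is polynomial in $K$. We first show how to extract a direction from a subspace that nearly contains its tensor power.

**Lemma B.3.** *Let $A:(\mathbb R^d)^{\otimes L}\to\mathbb R^r$ have orthonormal rows, with $r\le K$. Let $p$ be a unit vector with $\|Ap^{\otimes L}\|^2\ge1-9^{-L}$. Draw independent standard Gaussians $g_1,\dots,g_L$, and for $0\le n<L$ define a positive semidefinite matrix $S_n$ by*
$$x^\top S_nx=\|A(g_1\otimes\cdots\otimes g_n\otimes x\otimes\,\cdot\,)\|_F^2 .$$
*With probability at least $25^{-L}/2$, there is an $n$ such that every orthonormal eigenbasis of $S_n$ contains a vector $q$ with $\langle q,p\rangle^2>1/8$.*

*Proof.* Condition on the event that $2\le|\langle g_l,p\rangle|\le3$ for all $l$. It has probability at least $25^{-L}$. The $g_l$ remain independent, and $\mathbb Eg_lg_l^\top\preceq I+8pp^\top$.

Put $\mathbf g=g_1\otimes\cdots\otimes g_L$. Let $Z_n=\operatorname{tr}S_n$ for $n<L$, and $Z_L=\|A\mathbf g\|^2$. Then $Z_0=r$ and $Z_{n+1}=g_{n+1}^\top S_ng_{n+1}$, so
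$$\mathbb E[Z_{n+1}\mid g_1,\dots,g_n]\le Z_n+8\,p^\top S_np.$$
Let $\mathcal F$ be the event that $p^\top S_np\le Z_n/8$ for all $n<L$. By induction, $\mathbb E[Z_L\mathbf 1_{\mathcal F}]\le2^LK$.

The vector $e=(I-A^\top A)p^{\otimes L}$ satisfies $\mathbb E\langle e,\mathbf g\rangle^2\le9^L\|e\|^2\le1$. Also,
$$\sqrt{Z_L}\ge|\langle p^{\otimes L}-e,\mathbf g\rangle|\ge2^L-|\langle e,\mathbf g\rangle|.$$
Markov's inequality now gives
$$\Pr\big(\mathcal F\cup\{Z_L<4^{L-1}\}\big)\le4^{1-L}+4K2^{-L}\le\tfrac12.$$
Outside $\mathcal F$, some $n$ has $p^\top S_np>\operatorname{tr}S_n/8$. Expanding in an eigenbasis proves the claim. ∎

*Proof of Proposition B.2.*

**Localized moments.** The operator $\mathcal L=\Delta-g\cdot\nabla+1$ is symmetric for the Gaussian measure, and $\mathcal L|\langle g,u\rangle|=2\delta_0(\langle g,u\rangle)$ for unit $u$. So, for smooth $\psi$ with polynomially bounded derivatives,
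$$\sqrt{\pi/2}\;\mathbb E[f\,\mathcal L\psi]=\sum_ja_j\,\mathbb E\,\psi\big(g-\langle g,u_j\rangle u_j\big). \tag{3}$$

Fix a unit vector $z$ and $\omega\ge0$. Let $\Pi$ be the projection onto $z^\perp$, and put $c_j=\langle u_j,z\rangle$ and $\varrho_j=\|\Pi u_j\|$. For a real tensor $T$ of order $2n$ and norm at most one, take
$$\psi=e^{i\omega\langle g,z\rangle}\,\Theta,\qquad \Theta=\big\langle T,(\Pi(g+ig'))^{\otimes2n}\big\rangle .$$
The pairing is bilinear, and $\mathcal L$ acts on $g$ only. For $s\in z^\perp$ and a standard normal scalar $G$, Gaussian integration gives
$$\mathbb E\,e^{\langle s+i\omega z,\;g-\langle g,u_j\rangle u_j\rangle+i\langle s,g'\rangle}=e^{-\omega^2\varrho_j^2/2}\;\mathbb E\,e^{-i(\omega c_j+G)\langle s,u_j\rangle}.$$
Comparing the terms of degree $2n$ in $s$ shows that (3) equals
$$(-1)^n\sum_j\beta_{j,n}\big\langle T,(\Pi u_j)^{\otimes2n}\big\rangle,\qquad \beta_{j,n}=a_je^{-\omega^2\varrho_j^2/2}\,\mathbb E(\omega c_j+G)^{2n}\ge0. \tag{4}$$
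This is real, so we may use the real part of $\mathcal L\psi$ as the test.

To bound its norm, note that $\mathbb E|\Theta|^2\le4^n(2n)!\le(4^nn!)^2$, and
$$\mathcal L\psi=e^{i\omega\langle g,z\rangle}\big[(1-\omega^2-i\omega\langle g,z\rangle)\Theta+(\Delta-g\cdot\nabla)\Theta\big].$$
Here $\Theta$ is independent of $\langle g,z\rangle$, and $\Delta-g\cdot\nabla$ has norm at most $2n$ on polynomials of degree at most $2n$. Hence
$$\|\mathcal L\psi\|_{L^2}\le(1+\omega+\omega^2+2n)\,4^n\,n!.$$
Thus (4), divided by $n!$, can be estimated to any inverse-polynomial accuracy when $n\le L$ and $\omega$ is polynomially bounded, provided $\Theta$ has a small arithmetic circuit.

**Compression.** Put $\eta_0=\eta/10$. Suppose $u_j$ is heavy and $\varrho_j\ge\eta_0$, and let $p=\Pi u_j/\varrho_j$. One of the values $\omega=2^l\sqrt L$, with $0\le l\le\lceil\log_2(1/\eta_0)\rceil$, satisfies $L\le\omega^2\varrho_j^2\le4L$. Fix this value.

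We have $\mathbb E(\omega c_j+G)^{2n}\ge\max\{(\omega c_j)^{2n},n!\}$, and one of $c_j^2,\varrho_j^2$ is at least $\frac12$. Therefore
$$\beta_{j,n}\varrho_j^{2n}/n!\ \ge\ \alpha e^{-2L}2^{-n}\ \ge\ \alpha e^{-3L}\qquad(n\le L).$$

Starting from $A_0=1$, we build maps $A_n$ on $(\mathbb R^d)^{\otimes n}$ with at most $K$ orthonormal rows. Given $A_{n-1}$, put $V_n=A_{n-1}\otimes I_d$ and
$$M_n=\sum_l\frac{\beta_{l,n}}{n!}\,\big(V_n(\Pi u_l)^{\otimes n}\big)\big(V_n(\Pi u_l)^{\otimes n}\big)^\top .$$
This matrix is positive semidefinite, has rank at most $K$, and has size at most $Kd$. Its entries are given by (4), with $T$ a product of two rows of $V_n$.

Estimate $M_n$ by a symmetric matrix $\hat M_n$ with operator-norm error at most $\tau'$. Let the columns of $U_n$ be the top $K$ eigenvectors of $\hat M_n$, or all of them if there are fewer, and set $A_n=U_n^\top V_n$. Only the $U_n$ are stored. The recursion evaluates $A_n$ on product tensors, so $\Theta$ and its derivatives have polynomial-size circuits.

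By Weyl's inequality, $x^\top M_nx\le2\tau'$ for every unit $x$ orthogonal to the columns of $U_n$. Keeping only the $j$-th term of $M_n$ gives
$$\|A_np^{\otimes n}\|^2\ge\|A_{n-1}p^{\otimes(n-1)}\|^2-2\tau'e^{3L}/\alpha.$$
With $\tau'=\alpha e^{-3L}9^{-L}/(2L)$, Lemma B.3 applies to $A_L$.

The matrices $S_n$ are computable in polynomial time. Put $H_L=I$, and let $H_n$ be the partial trace of $U_{n+1}H_{n+1}U_{n+1}^\top$ over the last factor $\mathbb R^d$. Then $x^\top S_nx$ is the quadratic form of $U_{n+1}H_{n+1}U_{n+1}^\top$ at $A_n(g_1\otimes\cdots\otimes g_n)\otimes x$.

**Improvement.** If $\langle q,p\rangle^2>1/8$, then $u_j$ is within $\sqrt{7/8}\,\varrho_j$ of $\operatorname{span}(z,q)$. A grid of spacing $\eta_0/100$ on the unit circle of this plane therefore contains a vector $z'$ with
$$\varrho(z',u_j)\le\big(\sqrt{7/8}+0.01\big)\varrho_j<0.95\,\varrho_j. \tag{5}$$
Given $z$, try all the above values of $\omega$, repeat Lemma B.3 polynomially many times, and output $z$ together with the grids for all eigenvectors. For any fixed heavy $u_j$, this polynomial-size list contains a vector within $\max\{0.95\varrho_j,\eta_0\}$ of $u_j$. The failure probability decreases exponentially with the number of repetitions.

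**Pruning.** Suppose a list covers all heavy directions to within $\theta$. For each member $z$, take $n=0$ and $\omega^2=2\log(4/\alpha)/\theta^2$ in (4), and estimate
$$\sum_ja_je^{-\omega^2\varrho(z,u_j)^2/2}$$
to within $\alpha^2/16$. The sum is at least $\alpha^2/4$ if $z$ is within $\theta$ of a heavy direction. It is at most $(\alpha/4)^4$ if $z$ is farther than $2\theta$ from every $u_j$.

Keep the members whose estimate is at least $\alpha^2/8$, and select a maximal subset with pairwise distances above $4\theta$. It has at most $K$ members and covers all heavy directions to within $5\theta$.

**Iteration.** Start with one unit vector, which covers all directions to within $r=1$. While $r>\eta$, apply the improvement step to the whole list $45$ times. Since $0.95^{45}<0.1$, the result has polynomial size and covers the heavy directions to within $r/10$. Prune it, and replace $r$ by $r/2$.

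There are $O(\log(1/\eta))$ rounds. In each improvement, only the call on the member nearest to each heavy direction must succeed. A union bound over these $O(K\log(1/\eta))$ events finishes the proof. ∎

By (2), the proposition applies to $\mu$ with $K=N^2$ and coefficients $a_{ij}=w_iw_j\|x_i-x_j\|$, whose sum over $i<j$ is at most one.

### B.3 Locating an exposed pair

**Proposition B.4.** *For $\eta\in(0,\frac12]$, an oracle algorithm with time and inverse tolerance $\mathrm{poly}(N,d,1/\kappa,1/\eta)$ outputs a list of points. If $\mu$ is $\kappa$-exposed, then with probability at least $0.99$ one of them is within $\eta$ of $x_1$.*

*Proof.* In this proof, $\lesssim$ hides factors polynomial in $N,d,1/\kappa$. Let $\lambda$ be a sufficiently small inverse polynomial. Apply Proposition B.2 with threshold $\lambda$ and accuracy $\lambda^2$ to obtain a list $\mathcal U$.

Since $a:=a_{12}\ge\kappa^3\ge\lambda$, some $z\in\mathcal U$ has $\varrho(z,x_1-x_2)\le\lambda^2$. We run the procedure below for every member of $\mathcal U$, skipping it if a division by zero occurs, and analyze it for this $z$. Let $\Pi$ project onto $z^\perp$, and write $g=g_0+sz$ with $g_0=\Pi g$.

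**Isolating the swap.** Call $g_0$ *good* if the projections of $x_1$ and $x_2$ coincide at some $s_0$ with $|s_0|\le\lambda^{3/2}$, and no other pair of projections coincides for $|s|\le\lambda$.

The first condition fails with probability at most $4\lambda$, by Chebyshev's inequality. Every other unit difference has a component of norm at least $\kappa/2$ in $z^\perp$, so it violates the second condition with probability at most $2\lambda/\kappa$. Thus $\Pr(g_0\text{ is not good})\lesssim\lambda$.

For good $g_0$ and $|s|\le\lambda$, the two atoms together occupy a quantile interval of length $w_1+w_2\ge2\kappa$. Its midpoint is
$$R(g_0)=\frac12+\frac12\sum_{l\ge3}w_l\operatorname{sign}\langle g_0,x_1-x_l\rangle. \tag{6}$$

**Reading the rank.** Let $f_2(g)=\int_0^1Q_g(t)t^2\,dt$. This is one third of the expected maximum of three samples from the slice, so it is convex and $1$-Lipschitz in $g$. With $\chi(s)=(1-s^2/\lambda^2)_+^2$, define
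$$J(g_0)=\int\chi''(s)\,f_2(g_0+sz)\,ds.$$
Integration by parts shows that $J$ is the sum of the slope jumps of $s\mapsto f_2(g_0+sz)$, weighted by $\chi$. In particular, $0\le J\le2$.

For good $g_0$, the only jump in $[-\lambda,\lambda]$ is at $s_0$. If $r$ is the mass below the pair, the size of this jump is
$$|\langle z,x_1-x_2\rangle|\int_r^{r+w_1}\big((t+w_2)^2-t^2\big)\,dt=2w_1w_2\,|\langle z,x_1-x_2\rangle|\,R(g_0).$$
Since $\chi(s_0)\ge1-2\lambda$, we obtain
$$\mathbb E(J-2aR)^2\lesssim\lambda. \tag{7}$$
Moreover, $\mathbb E[\phi(g_0)J(g_0)]$ is a query for any efficiently computable bounded $\phi$. Take $b=t^2$ and $h=\phi(g_0)\chi''(s)/\gamma(s)$, where $\gamma$ is the standard normal density.

**Learning the rank.** Consider the explicit class of functions
$$\phi_\theta(g_0)=\theta_0+\sum_{q\in\mathcal U,\ \|\Pi q\|\ge\kappa/4}\theta_q\operatorname{sign}\langle g_0,q\rangle,\qquad\|\theta\|_1\le2.$$
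We claim that it contains a function with $\mathbb E(\phi_\theta-2aR)^2\lesssim\lambda$.

For $l\ge3$, the point $x_1$ is at distance at least $\kappa^2$ from the line through $x_2$ and $x_l$. Hence $a_{1l}\ge\kappa^3w_l$. If $a_{1l}<\lambda$, then $w_l\lesssim\lambda$, and we drop this term from (6). Otherwise some $q\in\mathcal U$ is within $\lambda^2$ of the direction of $x_1-x_l$. This $q$ has $\|\Pi q\|\ge\kappa/4$, and after orienting it, the two signs disagree with probability $\lesssim\lambda^2$. This proves the claim.

Minimizing $\mathbb E(\phi_\theta-J)^2$ is a convex quadratic program. Its linear coefficients are queries. Its quadratic coefficients are explicit, since the correlation of two signs is $\frac2\pi$ times the arcsine of the correlation of their Gaussian arguments. Solving it to accuracy $\lambda$ and using (7) gives $\hat\theta$ with $\mathbb E(\phi_{\hat\theta}-2aR)^2\lesssim\lambda$.

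Since $\mathbb ER=\frac12$, we have $|\hat\theta_0-a|\lesssim\sqrt\lambda$. As $a\ge\kappa^3$, the explicit function $\hat R=\phi_{\hat\theta}/(2\hat\theta_0)$ satisfies $\mathbb E(\hat R-R)^2\lesssim\lambda$.

**Reading the position.** Let $I(g_0)=[\hat R-\frac\kappa2,\hat R+\frac\kappa2]\cap[0,1]$ and $Y(g)=\kappa^{-1}\int_{I(g_0)}Q_g\,dt$. Then $|Y|\le\|g\|$.

Outside an event of probability $\lesssim\lambda$, the vector $g_0$ is good and $|\hat R-R|\le\kappa/2$. In that case, for $|s|\le\lambda$, the value $Y$ is a convex combination of $\langle g,x_1\rangle$ and $\langle g,x_2\rangle$. Hence $|Y-\langle g_0,x_1\rangle|\le5\lambda$.

Now $\mathbb E[g_0\langle g_0,x_1\rangle]=\Pi x_1$, and $s$ is independent of $g_0$. By Cauchy–Schwarz, the vector
$$c=\mathbb E\big[g_0Y\ \big|\ |s|\le\lambda\big]$$
satisfies $\|c-\Pi x_1\|\lesssim\sqrt\lambda$. Each coordinate of $c$ is a query. For small enough $\lambda$, we thus obtain $\hat c$ within $\eta/2$ of $\Pi x_1$. Output the points $\hat c+\ell\eta z/2$ for integers $|\ell|\le2/\eta$. ∎

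### B.4 Fitting the weights

**Proposition B.5.** *Let $Z\subset B$ be finite and $\eta\in(0,\frac12]$. Suppose some probability measure $\mu^*$ on $Z$ has $\mathcal W_2(\mu^*,\mu)^2\le20\eta$. An oracle algorithm with time and inverse tolerance $\mathrm{poly}(|Z|,d,1/\eta)$ finds $\hat\mu$ on $Z$ with $D(\hat\mu,\mu)^2\le C\eta$.*

*Proof.* Partition $[0,1]$ into $M=\lceil d/\eta\rceil$ equal intervals $I_l$, and let $\tilde Q_g$ equal the average of $Q_g$ on each. It is nondecreasing. The oscillations of $Q_g$ on these intervals sum to at most $2\|g\|$, so
$$\mathbb E\|\tilde Q_g-Q_g\|_{L^2}^2\le4d/M\le4\eta.$$

For a probability vector $\pi$ on $Z$, let $Q^\pi_g$ and $F^\pi_g$ be the quantile and distribution functions of its slice. We minimize $\mathcal J(\pi)=\mathbb E\|Q_g^\pi-\tilde Q_g\|_{L^2}^2$.

Put $\Psi_g(t)=\int_0^t\tilde Q_g$, which is convex. Expand the square and substitute
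$$Q_g^\pi(t)=\|g\|-\int_{-\|g\|}^{\|g\|}\mathbf 1\{F_g^\pi(s)>t\}\,ds.$$
This gives
$$\mathcal J(\pi)=\sum_z\pi_z\|z\|^2+2\,\mathbb E\int_{-\|g\|}^{\|g\|}\Psi_g\big(F^\pi_g(s)\big)\,ds+\text{const}.$$
Since $F^\pi_g$ is linear in $\pi$, the function $\mathcal J$ is convex. A subgradient on the simplex is
$$\Gamma_z(\pi)=\|z\|^2+2\,\mathbb E\int_{\langle g,z\rangle}^{\|g\|}\tilde Q_g\big(F_g^\pi(s)\big)\,ds=\|z\|^2+2M\sum_{l=1}^M\mathbb E\Big[h_{z,l}(g)\int_{I_l}Q_g\Big].$$
Here $h_{z,l}(g)\le2\|g\|$ is the length of the set $\{s\in[\langle g,z\rangle,\|g\|]:F^\pi_g(s)\in I_l\}$, which is computed by sorting. So $|\Gamma_z|\le1+4d$, and queries give estimates $\hat\Gamma_z$ with error at most $\eta$.

Run $T$ steps of projected gradient descent with these estimates. On a convex set of diameter $\sqrt2$, with gradient vectors of norm at most $G$, the standard regret bound [19] for a suitable constant step size is
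$$\frac1T\sum_{t=1}^T\langle\hat\Gamma(\pi_t),\pi_t-\pi^*\rangle\le G\sqrt{2/T}.$$
We take $\pi^*$ to be the weights of $\mu^*$ and $G=(2+4d)\sqrt{|Z|}$. A polynomial $T$ makes the right side at most $\eta$.

By convexity, the average iterate $\bar\pi$ satisfies $\mathcal J(\bar\pi)\le\mathcal J(\pi^*)+3\eta$. Since $D\le\mathcal W_2$, we have $\mathcal J(\pi^*)\le48\eta$. The triangle inequality finishes the proof. ∎

The next lemma is a version of the separating-direction argument of [4]. Only one of the two measures needs to have few atoms.

**Lemma B.6.** *Let $\mu\in\mathcal P_{\le N}(B)$, and let $\nu$ be a finitely supported probability measure on $B$. Let $\gamma_g$ be the coupling obtained by sorting both measures along $g$. Then*
$$\mathbb E\int\|x-x'\|\,d\gamma_g\le3\sqrt{N\,D(\nu,\mu)}.$$

*Proof.* For $\lambda>0$, call $x$ bad if $|\langle g,x-x_i\rangle|<\lambda\|x-x_i\|$ for some atom $x_i$ of $\mu$. A fixed $x$ is bad with probability at most $N\lambda$. The cost of $\gamma_g$ is at most
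$$\lambda^{-1}\|Q^\nu_g-Q^\mu_g\|_{L^1}+2\nu(\text{bad points}).$$
Its expectation is at most $D/\lambda+2N\lambda$. Optimize over $\lambda$. ∎

### B.5 Approximate and exact inversion

*Proof of Theorem 4.1.* Let $\eta=(\varepsilon/CN)^4$, with $C$ sufficiently large. Let $\mathcal C$ be the list from Proposition B.4 together with the origin. In either case of the theorem, some $c\in\mathcal C$ is within $\eta$ of an atom $x_1$ of weight at least $\kappa$.

Apply Proposition B.2 with threshold $\kappa\eta^2/N$ and accuracy $\eta$ to obtain $\mathcal U$. Let $Z$ consist of the nearest-point projections onto $B$ of
$$c+\ell\eta z,\qquad c\in\mathcal C,\quad z\in\mathcal U\cup\{0\},\quad \ell\in\mathbb Z,\ |\ell|\le2/\eta.$$

Consider an atom with $w_i\ge\eta/N$. Either $\|x_i-x_1\|<\eta$, or the direction of $x_i-x_1$ is heavy. In both cases, $x_i$ is within $4\eta$ of $Z$. The other atoms have total mass at most $\eta$. Moving each atom to its nearest point of $Z$ therefore gives $\mu^*$ with
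$$\mathcal W_2(\mu^*,\mu)^2\le16\eta^2+4\eta\le20\eta.$$
Proposition B.5 and Lemma B.6 now give $\hat\mu$ whose sorted coupling with $\mu$ has expected cost at most $\varepsilon/100$. In particular, $\mathcal W_1(\hat\mu,\mu)\le\varepsilon$.

If $\mu$ is an $n$-point multiset, sort $\hat\mu$ along a fresh $g$, cut it into $n$ consecutive blocks of mass $1/n$, and output their barycenters. The sorted coupling sends each block to a single point of the multiset. By Jensen's and Markov's inequalities, the output has error at most $\varepsilon$ with probability at least $0.99$.

The running time, number of queries and inverse tolerance are all polynomial. Lemma B.1 supplies the oracle, and the failure probabilities sum to at most $0.04$. ∎

*Proof of Theorem 4.3.* Each one-dimensional marginal of a perturbation has density at most $C\sqrt d/\sigma$. A pair $\{i,j\}\ne\{1,2\}$ contains an index, say $i$, outside $\{1,2\}$. Condition on all points except $x_i$, and pick a unit vector $e\perp x_1-x_2$. If this pair violates the angle condition, then $|\langle x_i-x_j,e\rangle|<2\kappa$. This has probability at most $C\kappa\sqrt d/\sigma$. The same bound holds for the event that any given pair is closer than $\kappa$.

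So, with $\kappa=\sigma/(CN^2\sqrt d)$, the multiset $X$ is $\kappa$-exposed and $\kappa$-separated with probability at least $0.99$. Apply Theorem 4.1 with $\delta=0.01$ to find points with
$$\|\hat x_i-x_i\|\le\varepsilon:=\kappa/(8N^2\sqrt d),$$
after relabelling.

Each slice has all gaps of $X$ above $4\varepsilon$ with probability at least $3/4$. Thus, with probability at least $0.99$, at least $Nd$ slices have all gaps of $\hat X$ above $2\varepsilon$. On any such slice, $X$ and $\hat X$ have the same ordering. The corresponding coordinate of $E_m(X)$ is then a known linear form in $(x_1,\dots,x_N)$.

Given $X$, the $m$ forms defined by its orderings are independent and identically distributed. Such a form vanishes on a fixed nonzero $(h_1,\dots,h_N)$ with probability zero. Indeed, for almost every $v$, the step function with values $\langle v,h_i\rangle$ is nonzero, so its cosine transform is a nonzero analytic function of $\xi$. Hence, almost surely, any $Nd$ of the forms are linearly independent. Solving the linear system recovers $X$. ∎

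### B.6 Polynomial-size networks

*Proof of Theorem 4.4.* Fix parameters for which the finite-precision decoder of Corollary 4.2 has its stated guarantee. For $s=0,\dots,2m$, consider the thresholds
$$\frac1P\Big(\ell+\frac s{2m+1}\Big)\in[-4,4],\qquad\ell\in\mathbb Z.$$
For fixed $s$, comparing every coordinate of $E_m(X^+)$ with every threshold gives polynomially many bits. These bits determine a vector $y$ with $\|y-E_m(X^+)\|_m\le1/P$.

For each bit pattern that occurs, fix one multiset $X'$ producing it. Any other $X$ with this pattern satisfies $\mathcal W_\infty(X,X')\le2\varepsilon$, because the decoder's success events for $X$ and $X'$ intersect.

Decode $y$, round the coordinates toward zero, and apply the circuit for $F$. With probability at least $0.9$, the result is within $3\varepsilon$ of $F(X')$. The median of polynomially many runs fails with probability smaller than the reciprocal of the number of patterns. As in [1], one choice of coins then works for all patterns. This gives, for each $s$, a polynomial-size Boolean circuit whose output is within $5\varepsilon$ of $F(X)$ for every $X$.

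Boolean gates are implemented exactly by ReLUs. For the comparisons, we use a median over shifts, an idea also used in [14]. Replace each comparison by a ramp of width $1/(2P(2m+1))$, made of two ReLUs. Ramps belonging to different shifts are disjoint, so each coordinate spoils at most one shift. At least $m+1$ of the $2m+1$ circuits therefore receive exact bits. The median of their outputs is within $5\varepsilon$ of $F(X)$, and it is computed by a sorting network of ReLU gates.

For two multisets, decode both. A run then succeeds with probability at least $0.8$, and the errors $3\varepsilon$ and $2\varepsilon$ become $5\varepsilon$ and $4\varepsilon$. ∎

### B.7 The lower bound on the dimension

*Proof of Theorem 4.5.* Call a coordinate *high* if $\xi_k>N/101$. The expected number of high coordinates is at most $101m/N\le0.0505\,Nd$. By Chernoff's bound, there are fewer than $Nd/4$ of them, except with probability at most $(0.202e)^{Nd/4}\le e^{-Nd/7}$. Assume this holds.

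Put $t=1/(2m\sqrt d)$. A union bound over a random unit vector shows that some unit $u$ has $|\langle v_k,u\rangle|\ge t$ for all $k$. Define
$$X=\{ju/N\}_{j=0}^{N-1},\qquad X'=\{ju/N+h_j\}_{j=0}^{N-1},$$
where $h_0=0$ and $\max_j\|h_j\|=M:=t/(2N)$.

Both multisets lie in $B$. Matching equal indices is optimal, so
$$\mathcal W_1(X,X')\ge M/N=1/(4mN^2\sqrt d).$$
In each slice, both multisets are sorted by the same order of the indices, which is either increasing or decreasing. The difference of the embeddings is therefore given by a linear map in $(h_j)$. With $H(z)=\sum_jh_jz^j$ and $\zeta_k=e^{2\pi i\xi_k/N}$, integration over the $N$ quantile intervals gives
$$|E(X';v_k,\xi_k)-E(X;v_k,\xi_k)|\le\frac{2(1+\xi_k)}N\,\|H(\zeta_k)\|. \tag{8}$$

Let $n=\lfloor N/2\rfloor$, and take $H(z)=z(1-z)^nG(z)$, where $G$ has coefficients in $\mathbb R^d$ and degree at most $N-n-2$. These polynomials form a space of dimension at least $Nd/4$. So there is a nonzero choice on which all high coordinates of the linear map vanish. Scale it so that $\max_j\|h_j\|=M$.

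Expanding $(1-z)^{-n}$ shows that the $j$-th coefficient of $G$ has norm at most $M\binom{j+n}n\le2^NM$. For a coordinate that is not high, $|1-\zeta_k|\le2\pi/101<1/16$. Hence
$$\|H(\zeta_k)\|\le16^{-n}\,N\,2^NM\le4N\,2^{-N}M.$$
Since $1+\xi_k\le N$, the right side of (8) is at most
$$8N\,2^{-N}M\le8N^2\,2^{-N}\,\mathcal W_1(X,X').$$
This bounds every coordinate of $E_m(X)-E_m(X')$ and proves the theorem. ∎
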